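# Sketching and Genome Layout: The Rate-Distortion Function of All-Pairs Overlap Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-read genome assembly begins by finding the overlaps among all pairs of reads, usually from short sketches computed one read at a time. We determine how short these sketches can be. We consider a random binary genome that is $N$ read lengths long, sequenced above the Lander–Waterman coverage, with constant rates of substitutions and of balanced insertions and deletions. The noise enters through one explicit number $\eta\in(0,1]$. Estimating the overlaps among almost all reads has a sharp threshold at $(1/\eta)\log N$ bits per read, and estimating every overlap has a sharp threshold at $(4/\eta-2)\log N$ bits. We find the entire rate-distortion curve between these two points. It is achieved in polynomial time without a reference genome, and it cannot be improved even by a decoder that is given the genome. The first threshold extends to memoryless channels with arbitrary deletion, insertion and substitution probabilities, where $\eta=(1-p_d)(1-p_i)(1-2p_s)^2$.

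## I. Introduction

An assembler for long, noisy reads must first learn which reads overlap and by how much. These overlaps give the layout of the reads along the genome. Comparing full reads is expensive, so practical tools replace each read by a short sketch [2], [3].

Shomorony and Kamath [1] formulated the design of such sketches as a rate-distortion problem. For two error-free reads, they placed the sketch size needed for mean squared error $D$ between $\Omega(\log(1/D))$ and $O(\log^2(1/D))$. Their scheme also tolerates substitutions at rate $O(1/\log n)$, where $n$ is the read length.

The application behind their question has many reads, a constant error rate, and insertions and deletions (indels). Luria and Weinberger [4], who study overlap detection for two uncompressed reads, list many reads, indels and sketching as open directions. We treat the three together and ask: *how many bits of each noisy read must be kept in order to recover the overlaps of an entire sequencing experiment?*

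We answer this question with the exact leading constant. If the genome is $N$ read lengths long and a fraction $N^{-\gamma}$ of the reads may be discarded, the answer is $\beta^*(\gamma)\log N$ bits, with $\beta^*$ given in (2). The constant does not depend on the read length, the coverage, or the tolerance on the overlaps. With about 3% each of insertions, deletions and substitutions, it is $1.20$ for almost all reads and $2.79$ for all reads. Without noise these values are $1$ and $2$.

Our converse applies to a decoder that knows the genome, while our scheme sees only the sketches. To first order, then, *laying out reads de novo takes no more bits than mapping them to a known reference.*

Two ideas lead to this result. First, the decoder can learn a low-resolution copy of the genome by letting the sketches vote, and this succeeds as soon as mapping is possible at all. Second, a time-reversible indel process satisfies the same log-Sobolev inequality as a substitution process with the same symbol correlation. We turn this inequality into a tight one-shot bound on error probability. This gives a closed-form answer even though the channel has synchronization errors.

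## II. Problem Setting

We write binary symbols as $\pm1$. The genome $X$ is a uniformly random circular string of length $Nn$. The integer $N$ tends to infinity, and the read length $n\ge\ln^5N$ is a multiple of 4. Positions are measured in read lengths. They are multiples of $1/n$ on a circle of circumference $N$, with differences taken in $(-N/2,N/2]$. The length-$n$ window starting at $s$ is $X_s$.

We draw $m=\lceil cN\ln N\rceil$ independent uniform positions $s_1,\dots,s_m$, where $c>1$ is fixed. The value $c=1$ is the Lander–Waterman threshold, below which the reads fail to cover the genome [5], [6]. The overlap of reads $i$ and $j$ is
$$\theta_{ij}=(1-|s_i-s_j|)^+ .$$

Read $Y_i$ is obtained by running the following Markov process on $X_{s_i}$ for unit time, independently for each $i$. At each of the $n$ positions:

- the symbol is flipped at rate $\mu$;
- the symbol is deleted at rate $\lambda$, and a fresh uniform symbol is appended to the string;
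- a fresh uniform symbol is inserted at rate $\lambda$, and the last symbol of the string is dropped.

This is a fixed-length version, with equal indel rates, of the model of Thorne, Kishino and Felsenstein [7]. For $\lambda=0$ it is a binary symmetric channel with crossover probability $(1-e^{-2\mu})/2$. We set
$$\rho=e^{-\lambda-2\mu},\qquad \eta=\rho^2. \tag{1}$$

**Definition 1.** A $B$-bit sketching procedure maps a read to $\{0,1\}^B$. The same procedure is applied to each read separately, and it may use public and private randomness. A decoder takes the $m$ sketches and the public randomness, and outputs an estimate $\hat\theta_{ij}$ for every pair.

**Definition 2.** Fix a tolerance $\delta\in(0,1/4)$. The *distortion* is the smallest fraction of reads whose removal leaves $|\hat\theta_{ij}-\theta_{ij}|\le\delta$ for all remaining pairs. We let $B(D)$ be the least $B$ for which some scheme has distortion at most $D$ with probability at least $1/2$.

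Thus $D$ counts misplaced reads, and differs from the two-read squared error of [1]. At $D=0$, all $\binom m2$ estimates must be accurate simultaneously.

**Notation:** Logarithms $\log$ are in base 2, and $L=\ln N$. "With high probability" (w.h.p.) means with probability tending to 1 as $N\to\infty$. We write $|t|_{\mathbb T}$ for the distance from $t$ to the nearest integer, and $|J|$ for the length of $J\subseteq\mathbb R/\mathbb Z$.

## III. Pairwise and Reference-Based Sketching

The direct approach is to decode each pair on its own. Locational hashing [1], with squared error small enough for a union bound over all pairs, uses $O(\log^2N)$ bits per read for sufficiently long reads. It has no guarantee at a constant error rate. Related two-party schemes include locality-preserving hashes for shifts [8] and shift recovery from a few Fourier coefficients [9].

A second line of work lets the decoder hold one side uncompressed. Identifying a database entry from a compressed noisy query is studied in [10], and error exponents for the related oblivious relay channel in [11]. Both concern synchronized memoryless channels and messages of length linear in the blocklength.

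For short messages, Hadar and Shayevitz [12] proposed sending the index of the largest of many Gaussian samples; see also [13]. Weiss, Kochman and Wornell [14] applied this *extremum encoding* to delay estimation, and showed that their scheme has error exponent $\rho^2/(2-\rho^2)$ per bit. This quantity reappears as the slope in (3).

Our sketch is extremum encoding applied to low Fourier coefficients. The main difficulties are that our decoder has no uncompressed side, and that the converse must cover every sketch of a read with indels.

## IV. Main Results

For $0\le\gamma\le1$, define
$$\beta^*(\gamma)=\frac1\eta\begin{cases}\big(1+\sqrt{(1-\eta)\gamma}\,\big)^2,&\gamma\le1-\eta,\\[2pt](2-\eta)(1+\gamma),&\gamma\ge1-\eta.\end{cases}\tag{2}$$

**Theorem 1.** *Fix $\lambda,\mu\ge0$, $c>1$ and $\delta\in(0,1/4)$. Suppose $D=D_N\to0$ and $\min\{1,\log(1/D)/\log N\}\to\gamma$. Then*
$$B(D)=(\beta^*(\gamma)+o(1))\log N .$$
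*More precisely, let $B=\lfloor\beta\log N\rfloor$ for a constant $\beta$.*

*(a) If $\beta>\beta^*(\gamma)$, a scheme using polynomially many arithmetic operations in $Nn$ has distortion at most $D$ w.h.p.*

*(b) If $\beta<\beta^*(\gamma)$, every scheme has distortion greater than $D$ w.h.p., even if the decoder is given $X$.*

In particular, $B(0)=(4/\eta-2+o(1))\log N$. The curve (2) is the inverse of the exponent
$$E(\beta)=\max_{0\le\tau\le1}\Big[\frac{\eta\beta\tau}{1+(1-\eta)\tau}-\tau\Big]=\begin{cases}0,&\eta\beta\le1,\\ \dfrac{(\sqrt{\eta\beta}-1)^2}{1-\eta},&1<\eta\beta<(2-\eta)^2,\\ \dfrac{\eta\beta}{2-\eta}-1,&\text{otherwise}.\end{cases}\tag{3}$$

We now describe the scheme for part (a). There $E(\beta)>\gamma$, so $\alpha:=\sqrt{\eta\beta}>1$. Fix $\theta_0>0$ with $c(1-3\theta_0)>1$. Choose a small constant $\zeta>0$, and put $\varepsilon=\zeta^3$ and $\xi=\zeta^{1/7}$. Then choose a large constant $K$, and after it a large constant $k$.

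### A. Extremal Fourier Hashing

Let $d=2\lceil KL\rceil$, and define the unit vectors
$$\phi(t)=\sqrt{2/d}\,\big(\cos2\pi ft,\ \sin2\pi ft\big)_{f=1}^{d/2}\in\mathbb R^d .$$
The *profile* of a string $z$ of length $\ell$ is
$$\Phi(z)=\ell^{-1/2}\sum_{t=1}^{\ell}z_t\,\phi(t/\ell).$$
We write $y_i=\Phi(Y_i)$ and $w_s=\Phi(X_s)$. Indels displace a symbol by about $\sqrt n$ places, far less than the wavelengths used here. This is why $y_i$ remains correlated with $w_{s_i}$.

The public randomness consists of $S=\lceil L\rceil$ codebooks. Each contains $\lfloor2^B/S\rfloor$ independent $\mathcal N(0,\mathrm{Id}/(2L))$ vectors in $\mathbb R^d$. Read $i$ draws a uniform *seed* $\sigma_i\in\{1,\dots,S\}$ and finds the codeword $u_i$ in codebook $\sigma_i$ that maximizes $\langle u_i,y_i\rangle$. Its sketch consists of the seed and the index of $u_i$.

### B. Joint Decoding

A decoder that knew $X$ could locate read $i$ by maximizing $\langle u_i,w_s\rangle$ over $s$. Ours first learns approximations of the vectors $w_s$. This resembles the consensus step that precedes assembly in [15], but it uses only the sketches.

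Let $R_h$ be the orthogonal matrix with $R_h\phi(t)=\phi(t+h)$ for all $t$. For an arc $J\subseteq\mathbb R/\mathbb Z$, let
$$P_J=d\int_J\phi(t)\phi(t)^{\mathsf T}dt .$$
Then $0\preceq P_J\preceq P_{[0,1]}=\mathrm{Id}$. These matrices act on profiles as a shift and as a restriction to $J$. Let $\mathcal H=d^{-2}\mathbb Z$. Let $\mathcal V$ be an $\varepsilon$-net of the unit sphere of size $O(1/\varepsilon)^d$, obtained by normalizing points of a cubic lattice. Its size is polynomial in $N$.

For each seed $\sigma$, Steps 1 and 2 build a dictionary $\mathcal D_\sigma$ using only the reads whose seed is *not* $\sigma$.

1. **Voting.** Call $h\in\mathcal H$ *small* if $|h|\le2\varepsilon$. Read $i$ votes for $v\in\mathcal V$ if $\langle u_i,R_hv\rangle\ge(1-\zeta)\alpha$ for some small $h$. Accept $v$ if its voters have at least $k$ distinct seeds.

2. **Splicing.** Take all accepted $v,v'$ and all $h\in\mathcal H\cap[0,1-\theta_0]$ such that
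$$\langle v,P_{[h,1]}R_hv'\rangle\ge1-h-\zeta^{1/3}. \tag{4}$$
For each $a\in\mathcal H\cap[0,h]$, form the *splice*
$$P_{[0,1-a]}R_{-a}v+P_{[1-a,1]}R_{h-a}v'. \tag{5}$$
Let $\mathcal D_\sigma$ be a maximal set of splices with pairwise distances at least $\xi$.

3. **Lookup.** Let $v_i$ maximize $\langle u_i,v\rangle$ over $v\in\mathcal D_{\sigma_i}$.

4. **Comparison.** Output $\hat\theta_{ij}=\max_{h\in\mathcal H\cap[0,1]}\langle v_i,R_hv_j\rangle$.

Voting finds the windows near whose start many reads begin. Splicing fills in the windows between them, which lets the scheme work for every $c>1$. Omitting one seed makes the dictionary independent of the codebook used in the lookup. Every step takes polynomially many operations.

## V. Extension to Memoryless Indel Channels

Consider now a channel whose insertion and deletion rates may differ. Each symbol is deleted with probability $p_d<1$, and each survivor is flipped with probability $p_s<1/2$. Each gap of the resulting string, including both ends, then receives $j\ge0$ fresh uniform symbols with probability $(1-p_i)p_i^{\,j}$. All choices are independent.

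**Theorem 2.** *For this channel, put $\eta=\rho^2=(1-p_d)(1-p_i)(1-2p_s)^2$. Part (a) of Theorem 1 holds for every $\gamma$, and part (b) holds for $\gamma=0$. In particular, if $D\to0$ and $D=N^{-o(1)}$, then*
$$B(D)=\frac{(1+o(1))\log N}{(1-p_d)(1-p_i)(1-2p_s)^2}.$$

The scheme is unchanged, and the next section applies to both channels. The converse is proved in Appendix E.

## VI. Proof of Main Result

We prove part (a) from three lemmas, whose proofs are in the Appendix. Part (b) is proved in Appendix B. Constants multiplying powers of $\zeta$ in $O(\cdot)$ do not depend on $\zeta$, $K$ or $k$.

Put $\kappa(t)=\langle\phi(0),\phi(t)\rangle=\frac2d\sum_{f\le d/2}\cos2\pi ft$. The maps $\phi$, $\kappa$ and $h\mapsto R_h$ are $\pi d$-Lipschitz. Summing a geometric series and using orthogonality gives
$$|\kappa(t)|\le\frac1{d\,|t|_{\mathbb T}},\qquad d\int_0^1\kappa(t)\kappa(t+h)\,dt=\kappa(h). \tag{6}$$

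Let $\mathcal P$ consist of $s_1,\dots,s_m$ and a nearest genome position to each point of $\mathcal H$ modulo $N$. Then $|\mathcal P|=N^{1+o(1)}$. For $s\in\mathcal P$, give the profile $w_s$ position $s$ and weight 1. Give $y_i$ position $s_i$ and weight $\rho$. For two of these profiles $x,x'$, let $\rho_{xx'}$ be the product of their weights, except that $\rho_{xx}=1$. Write $O_g=[0,1]\cap[g,g+1]$.

**Lemma 1.** *If $K$ is large enough, the following holds w.h.p. For all such profiles $x,x'$, with positions $s$ and $s+g$, all arcs $J$ and all real $h$,*
$$\big|\langle x,P_JR_hx'\rangle-\rho_{xx'}\,|J\cap O_g|\,\kappa(h-g)\big|\le\varepsilon. \tag{7}$$

In particular, $\|x\|^2=1\pm\varepsilon$ and
$$\langle x,R_hx'\rangle=\rho_{xx'}(1-|g|)^+\kappa(h-g)\pm\varepsilon. \tag{8}$$

Condition on the genome, positions, reads and seeds, and let $e_i=y_i/\|y_i\|$. The choice of a codeword depends only on its component along $e_i$. Hence
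$$u_i=A_ie_i+u_i^\perp ,$$
where $u_i^\perp$ is an $\mathcal N(0,\mathrm{Id}/(2L))$ vector projected onto $e_i^\perp$, independent of $A_i$. The variable $A_i$ is the maximum of $N^{\beta-o(1)}$ Gaussians. For $t\ge0$ and any unit vector $v$, Gaussian tail bounds give
$$\Pr(\langle u_i^\perp,v\rangle\ge t)\le N^{-t^2},\quad \Pr(A_i>t)\le N^{\beta-t^2},\quad \Pr(A_i<\sqrt\beta-\varepsilon)\le e^{-N^{\Omega(1)}}. \tag{9}$$
The vectors $u_i$ of reads with distinct seeds are conditionally independent.

**Lemma 2.** *W.h.p., for every $\sigma$:*

*(i) each accepted vector is within $O(\sqrt\zeta)$ of $w_s$ for some $s\in\mathcal P$;*

*(ii) each arc of the genome of length $1-2\theta_0$ contains an $s\in\mathcal P$ such that $w_s$ is within $O(\varepsilon)$ of an accepted vector.*

Call a dictionary *good* if there is an injection $v\mapsto s(v)$ from it into $\mathcal P$ with $\|v-w_{s(v)}\|\le\xi$, and every $w_{s_i}$ is within $2\xi$ of one of its members.

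**Lemma 3.** *If the conclusions of Lemmas 1 and 2 hold, then every $\mathcal D_\sigma$ is good.*

Fix a read $i$, and condition also on all codebooks other than $\sigma_i$. This determines $\mathcal D_{\sigma_i}$ and leaves the law of $u_i$ unchanged. Suppose that (7) holds and that $\mathcal D_{\sigma_i}$ is good, so it has at most $N^{1+o(1)}$ members.

Let $v^*$ be a member within $2\xi$ of $w_{s_i}$. Call a member $v$ *wrong* if $|s(v)-s_i|>d^{-1/2}$. By (6), $(1-|g|)^+|\kappa(g)|\le d^{-1/2}$ whenever $|g|>d^{-1/2}$. Thus (8) gives, for every wrong $v$,
$$\langle e_i,v^*\rangle=\rho+O(\xi),\qquad \langle e_i,v\rangle=O(\xi),\qquad\langle v^*,v\rangle=O(\xi).$$
All members have norm $1+O(\xi)$.

Except with probability $2N^{-2}$, we have $\sqrt\beta-\varepsilon\le A_i\le\sqrt{\beta+2}$. Given such an $A_i$, and for $\tau\in[0,1]$:

- $\langle u_i,v^*\rangle$ is Gaussian with mean at least $\alpha-O(\xi)$ and variance at most $(1-\eta+O(\xi))/(2L)$;
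- $\langle u_i,v-\tau v^*\rangle$ is Gaussian with mean at most $-\tau\alpha+O(\xi)$ and variance at most $(1+\tau^2(1-\eta)+O(\xi))/(2L)$.

If the lookup returns a wrong $v$, then either $\langle u_i,v^*\rangle<1$ or $\langle u_i,v-\tau v^*\rangle\ge1-\tau$. The probability of a wrong lookup is therefore at most
$$2N^{-2}+N^{-E_1}+N^{1+o(1)-E_2},$$
where, as $\zeta\to0$,
$$E_1\to\frac{(\alpha-1)^2}{1-\eta},\qquad E_2\to\frac{(1-\tau+\tau\alpha)^2}{1+\tau^2(1-\eta)}.$$
If $\eta=1$, quotients by $1-\eta$ are read as $+\infty$.

The limit of $E_1$ is the supremum in (3) over all $\tau\ge0$, so it is at least $E(\beta)$. With $\tau=\min\{1,(\alpha-1)/(1-\eta)\}$, the limit of $E_2$ is $1+E(\beta)$. Since $E(\beta)>\gamma$, a small enough $\zeta$ makes the probability at most $N^{-\gamma'}$ for some constant $\gamma'>\gamma$.

Pick $\gamma''\in(\gamma,\gamma')$. By Lemmas 1–3 and Markov's inequality, w.h.p. the fraction of wrong lookups is at most $N^{-\gamma''}$. If $\gamma<1$, this is at most $D$. If $\gamma=1$, it is below $1/m$, so no lookup is wrong.

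Finally, suppose that neither $v_i$ nor $v_j$ is wrong, and let $g=s(v_j)-s(v_i)$. By (8),
$$\hat\theta_{ij}=(1-|g|)^+\max_{h\in\mathcal H}\kappa(h-g)+O(\xi)=\theta_{ij}+O(\xi).$$
For small $\zeta$, the error is at most $\delta$. This proves part (a). ∎

## VII. Discussion

For a random binary genome sequenced above the coverage threshold, Theorem 1 determines the sketch size to first order at every polynomial level of distortion. Indels matter only through the symbol correlation they destroy. The loss of synchronization has no further first-order cost, and neither does the absence of a reference.

Several questions remain. The degree of our decoder's polynomial running time is very large, and it grows as $\beta$ approaches the threshold. We do not know whether a decoder with nearly linear running time can reach (2). For the channel of Section V, we have not proved the converse when $\gamma>0$, because our argument uses time reversibility. Larger alphabets and genomes with repeats are also not covered.

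## Appendix

### A. Proof of Lemma 1

**Edit patterns.** Each of our channels draws, independently of its input $z$, an *edit pattern*. This consists of an output length $\ell$, marks $\chi_1,\dots,\chi_n\in\{0,\pm1\}$, and distinct output positions $\pi(t)$ for the indices with $\chi_t\ne0$. The output has $\chi_tz_t$ at $\pi(t)$ and fresh uniform symbols elsewhere.

There are a constant $\nu>0$ and i.i.d. marks $\chi_t^0$ of mean $\rho\sqrt\nu$ such that, with probability $1-e^{-\Omega(\sqrt n)}$,
$$\ell=\nu n+O(n^{3/4}),\quad \max_t|\pi(t)-\nu t|=O(n^{3/4}),\quad \#\{t:\chi_t\ne\chi^0_t\}=O(n^{3/4}). \tag{10}$$
For the channel of Section V, take $\chi^0=\chi$ and $\nu=(1-p_d)/(1-p_i)$, and apply Bernstein's inequality.

For the channel of Section II, take $\nu=1$. Attach the flip and deletion clocks to the symbols, and let $\chi^0_t$ record the effect of the clocks of symbol $t$ over the whole unit of time. These marks are i.i.d. with mean $e^{-\lambda-2\mu}$. A symbol at position $j$ moves right at rate $\lambda j$ and left at rate $\lambda(j-1)$. Its displacement is thus a martingale with unit jumps, at total rate at most $2\lambda n$, plus a drift of at most $\lambda$. By the martingale Bernstein inequality and a union bound, all displacements stay below $n^{3/4}$ with probability $1-e^{-\Omega(\sqrt n)}$. In that case only the last $n^{3/4}+1$ symbols can be pushed off the end, which gives (10).

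Since $\sqrt n\ge L^{5/2}$, w.h.p. (10) holds for all reads. A window has the trivial pattern, with $\nu=1$ and all marks equal to 1.

**Concentration.** Condition on the positions and edit patterns. Fix $x,x',J,h$, and put $Q=P_JR_h$. The quantity $\langle x,Qx'\rangle$ is a quadratic form $b^{\mathsf T}Ab$ in the vector $b$ of genome symbols and fresh symbols, which are independent signs. For $\ell>d$, the matrix $\Phi$ satisfies $\Phi\Phi^{\mathsf T}=\mathrm{Id}/d$. Hence $\|A\|\le1/d$, and $\|A\|_F^2\le1/d$ because $A$ has rank at most $d$.

The Hanson–Wright inequality [16] states that, for an absolute constant $c_0>0$,
$$\Pr(|b^{\mathsf T}Ab-\operatorname{tr}A|>t)\le2\exp\big(-c_0\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big).$$
For large $K$, a deviation of $\varepsilon/2$ therefore has probability at most $N^{-3}$.

**The mean.** If $x=x'$, the conditional mean is $\operatorname{tr}(Q)/d=|J|\kappa(h)$, as required. Otherwise it equals
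$$\frac1{\sqrt{\ell\ell'}}\sum_t\chi_t\chi'_{t-gn}\big\langle\phi(\pi(t)/\ell),\,Q\phi(\pi'(t-gn)/\ell')\big\rangle,$$
where the sum is over the genome symbols that survive in both strings. By (10), we may replace the two arguments of $\phi$ by $t/n$ and $t/n-g$, the lengths by their nominal values, and the marks by their i.i.d. versions. The error is $O(dn^{-1/4})=o(1)$.

By Hoeffding's inequality, with probability $1-e^{-\Omega(\sqrt n)}$ over the patterns, the result is within $o(1)$ of $\rho_{xx'}$ times
$$\int_{O_g}\langle\phi(t),P_J\phi(t+h-g)\rangle\,dt=d\int_0^1\kappa(t)\kappa(t+h-g)\,|O_g\cap(J+t)|\,dt .$$
Replacing $|O_g\cap(J+t)|$ by $|O_g\cap J|$ changes this factor by at most $|t|_{\mathbb T}$. By (6), the expression changes by at most $\int_0^1|\kappa|\le d^{-1/2}$, and it becomes $|J\cap O_g|\kappa(h-g)$.

Take a union bound over the $N^{2+o(1)}$ choices in which $h$ and the endpoints of $J$ lie in $\mathcal H$ modulo 1. This gives $\|x\|\le2$ for all profiles. Moving $h$ or an endpoint by $d^{-2}$ then changes each term in (7) by $O(1/d)$, so (7) holds for all $h$ and $J$. ∎

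### B. Lower Bound on Sketch Size

We prove Theorem 1(b). All bounds are uniform over schemes, so we may fix the public randomness and any randomness of the decoder.

**1) A log-Sobolev inequality for indels.** Expectations of functions on $\{\pm1\}^n$ are under the uniform measure. Write $\operatorname{Ent}f=\mathbb Ef\ln f-\mathbb Ef\ln\mathbb Ef$.

Let $t_1=\ln(1/\eta)=2\lambda+4\mu$. Rescale time so that the channel is the operator $T_{t_1}$ of a Markov semigroup $(T_t)$. If $t_1=0$, the channel is the identity. Otherwise, the rates $q(x,x')$ are those of Section II divided by $t_1$, and the Dirichlet form is
$$\mathcal E(f,g)=\tfrac12\,\mathbb E_x\sum_{x'}q(x,x')\,(f(x)-f(x'))(g(x)-g(x')).$$

**Lemma 4.** *If $t_1>0$, the rates are symmetric and $\mathcal E(f,f)\ge\frac14\operatorname{Ent}(f^2)$.*

*Proof.* Deleting $x_j$ and appending $a$ is undone by inserting $x_j$ at position $j$. This pairs deletions with insertions of equal rate, which proves symmetry.

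Let $\operatorname{Var}_j$ denote the variance over coordinate $j$. Flips at $j$ contribute $(2\mu/t_1)\,\mathbb E\operatorname{Var}_jf$ to $\mathcal E(f,f)$. Deletions and insertions at $j$ together contribute $(\lambda/t_1)\,\mathbb E(f(x)-f(x'))^2$, where $x'$ results from a deletion at $j$. Since $x'$ does not depend on $x_j$, this last expectation is at least $\mathbb E\operatorname{Var}_jf$. Hence
$$\mathcal E(f,f)\ge\tfrac12\sum_j\mathbb E\operatorname{Var}_jf .$$
Now apply Gross's inequality $\operatorname{Ent}(f^2)\le2\sum_j\mathbb E\operatorname{Var}_jf$ [17]. ∎

The standard bound $\mathcal E(f,\ln f)\ge4\mathcal E(\sqrt f,\sqrt f)$ [18] gives $\frac d{dt}\operatorname{Ent}T_tf\le-\operatorname{Ent}T_tf$. So $\operatorname{Ent}T_{t_1}f\le\eta\operatorname{Ent}f$. Let $M$ be the sketch of a read of $X_s$. Applying this bound to the conditional density of the read given $M$, and averaging, yields
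$$I(X_s;M)\le\eta B. \tag{11}$$

**2) A one-shot inequality.** Reverse hypercontractivity bounds each fractional moment of $T_t\mathbf 1_A$ from below. We need a bound for the *minimum* of two powers, which does not follow from separate bounds on the two. We adapt the semigroup method of [17], [19], using a test function built from (3).

**Lemma 5.** *Let $A\subseteq\{\pm1\}^n$ have measure $N^{-b}$, where $b\le b_0$, and let $V=N^{b+E(b)}T_{t_1}\mathbf 1_A$. For large $N$,*
$$\mathbb E\min\{V,\sqrt{NV}\}\ge L^{-C},$$
*where $C$ depends only on $b_0$ and $\eta$.*

*Proof.* For $0\le s\le t_1$ and real $z$, define
$$r_s(\tau)=\frac{e^{-s}\tau}{1+(1-e^{-s})\tau},\qquad H_s(z)=\max_{0\le\tau\le1}\,[\,z\,r_s(\tau)-\tau L\,].$$
Then $H_s\ge0$, $H_0(z)=(z-L)^+$ and $H_{t_1}(bL)=LE(b)$.

For $s>0$ the maximizer is unique. Let $r=r(z)\in[0,1]$ be the value of $r_s$ at the maximizer. Since $\partial_sr_s=-r_s(1+r_s)$, the envelope theorem gives
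$$\partial_zH=r,\qquad\partial_sH=-z\,r(1+r). \tag{12}$$
Explicitly, $r=0$ for $z\le e^sL$. It then equals $(e^{-s}-\sqrt{e^{-s}L/z})/(1-e^{-s})$ until it reaches $r_s(1)$, and it is constant afterwards. Thus $r$ is nondecreasing in $z$, with Lipschitz constant at most $1/(2Ls)$.

Put $V_t=N^{b+E(b)}T_t\mathbf 1_A$ and $s=t_1-t$. Define $z_t(x)$ and $Z(t)$ by
$$z_t(x)+H_s(z_t(x))=\ln V_t(x),\qquad Z(t)=\mathbb E\,e^{z_t}.$$
At $t=0$, we have $z_0=bL$ on $A$ and $z_0=-\infty$ elsewhere, so $Z(0)=1$. Also $Z(t_1)=\mathbb E\min\{V,\sqrt{NV}\}$. This settles the case $t_1=0$.

Otherwise the chain is irreducible, so $V_t>0$ for $t>0$. The function $Z$ is continuous on $[0,t_1]$ and continuously differentiable in the interior. Since $E(b)\le b$, we have $z_t\le2bL$.

By (12), $\dot z=\dot V_t/((1+r)V_t)-zr$. With $\psi(z)=e^{-H_s(z)}/(1+r(z))$, this gives
$$Z'(t)=\mathcal E(-\psi(z_t),V_t)-\mathbb E[\,z_t\,r\,e^{z_t}].\tag{13}$$
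Regard $V_t=e^{z+H_s(z)}$ as a function of $z$. Its derivative is $(1+r)e^{z+H_s}$. Because $r$ is nondecreasing, $-\psi'\ge re^{-H_s}/(1+r)$ almost everywhere. The product of these two derivatives is therefore at least $re^z$.

Let $\Gamma(z)=\int_{-\infty}^z\sqrt{r(y)}\,e^{y/2}dy$. Apply Cauchy–Schwarz on the interval between $z_t(x)$ and $z_t(x')$ in each term of the Dirichlet form, and then apply Lemma 4. We obtain
$$\mathcal E(-\psi(z_t),V_t)\ge\mathcal E(\Gamma(z_t),\Gamma(z_t))\ge\operatorname{Ent}(\Gamma(z_t)^2/4). \tag{14}$$
Write $\Gamma(z)^2/4=\tilde r(z)e^z$, so that
$$\sqrt{\tilde r(z)}=\int_0^\infty\tfrac12e^{-y/2}\sqrt{r(z-y)}\,dy .$$
Then $0\le\tilde r\le r\le1$, and
$$r-\tilde r\le2\sqrt r\,(\sqrt r-\sqrt{\tilde r})\le\int_0^\infty e^{-y/2}\,(r(z)-r(z-y))\,dy\le\frac2{Ls}.$$

Whenever $Z(t)\le1$, we have $\mathbb E\,\tilde re^{z_t}\le1$, and hence
$$\operatorname{Ent}(\tilde re^{z_t})\ge\mathbb E[\tilde re^{z_t}(z_t+\ln\tilde r)]\ge\mathbb E[z_t\tilde re^{z_t}]-Z(t).$$
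At such times, (13) and (14) imply
$$\frac{Z'(t)}{Z(t)}\ge-1-2bL\min\Big\{1,\frac2{Ls}\Big\}.$$
If $Z(t_1)<1$, integrate from the last time at which $Z=1$. This gives $\ln Z(t_1)\ge-C\ln L$. ∎

**3) Identifying a window.** Let $W(M|x)$ be the probability that a read of window $x$ has sketch $M$. For independent uniform windows $X^1,\dots,X^N$, define
$$F=N-\sum_M\max_jW(M|X^j),\qquad F_0=\mathbb EF .$$
Given the windows, $F/N$ is the least error probability for identifying a uniformly chosen window from its sketch.

**Lemma 6.** *We have $F_0\ge N^{1-E(\beta)-o(1)}$, $F_0\ge(1-\eta\beta-o(1))N$, and $\operatorname{Var}F\le2F_0$.*

*Proof.* Since $F$ is concave in $W$, it suffices to prove the first bound for deterministic sketches. Let $A$ be the set of reads with sketch $M$, let $N^{-b}$ be its measure, and put $v=T_{t_1}\mathbf 1_A$. Then $F=\sum_MF_M$, where
$$F_M=\sum_jv(X^j)-\max_jv(X^j)\ge0 .$$
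Suppose that $A$ has measure at least $2^{-B-1}$, so that $b\le\beta+o(1)$.

With $V$ as in Lemma 5, let $U=\min\{V,\sqrt{NV}\}\le N^{2b}$. The integral of $\Pr(U\ge y)$ over $[L^{-C}/2,N^{2b}]$ is at least $L^{-C}/2$, while that of $1/y$ is $O(L)$. Hence some $y>0$ satisfies
$$p:=\Pr(U\ge y)\ge L^{-C-2}/y .$$
On the event $U\ge y$ we have $v\ge v_0:=N^{-b-E(b)}\,y\max\{1,y/N\}$. Moreover, $F_M\ge v_0\,(\#\{j:v(X^j)\ge v_0\}-1)^+$.

For $N\ge2$,
$$\mathbb E(\mathrm{Bin}(N,p)-1)^+=Np-1+(1-p)^N\ge\tfrac16Np\min\{1,Np\}.$$
This follows from the third-order binomial expansion when $Np\le1$, and from convexity in $p$ otherwise. Combining these estimates,
$$\mathbb EF_M\ge\tfrac16L^{-2C-4}\,N^{-b}\,N^{1-E(b)} .$$
The sets $A$ under consideration have total measure at least $1/2$. Summing over them proves the first bound.

For the second bound, let $j$ be a uniform index and let $M$ be the sketch of a read of $X^j$. By (11),
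$$I(j;M\mid X^1,\dots,X^N)\le I(X^j;M)\le\eta B .$$
Fano's inequality gives the claim.

For the variance, let $F^{(j)}$ be defined like $F$ from the $N-1$ windows other than $X^j$. Then
$$F-F^{(j)}=\sum_M\min\Big\{W(M|X^j),\ \max_{j'\ne j}W(M|X^{j'})\Big\}\in[0,1].$$
These differences sum to at most $2F$. The Efron–Stein inequality $\operatorname{Var}F\le\sum_j\mathbb E(F-F^{(j)})^2$ [20] completes the proof. ∎

Now suppose $\beta<\beta^*(\gamma)$. If $\gamma>0$, then $E(\beta)<\gamma$. If $\gamma=0$, then $\eta\beta<1$. In either case, Lemma 6 gives
$$F_0\to\infty,\qquad DN=o(F_0). \tag{15}$$

**4) From identification to overlaps.** Give the decoder $X$ and the *phase* $s_i\bmod1$ of every read. Each phase defines $N$ disjoint windows, and hence a copy of $F$. The average $\bar F$ of these copies has mean $F_0$ and variance at most $2F_0$. So w.h.p. $\bar F\ge F_0/2$. Fix such an $X$.

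For each read, draw $s_i'$ independently from the posterior of $s_i$ given its sketch and phase. The pairs $(s_i,s_i')$ are i.i.d., and $s_i'-s_i$ is an integer modulo $N$. Given the decoder's information, the layouts $(s_i)$ and $(s_i')$ are independent and identically distributed. If the decoder succeeds with probability $p$, Jensen's inequality therefore shows that its output has distortion at most $D$ for both layouts with probability at least $p^2$.

Cut the circle into $4N$ half-open cells of length $1/4$. Say that reads $i$ and $j$ *conflict* if $s_i$ and $s_j$ lie in the same cell but $s_i'-s_i\ne s_j'-s_j$. Their overlap then exceeds $3/4$ in the first layout and is below $1/4$ in the second. No estimate is within $\delta$ of both values. Thus success for both layouts allows at most $2Dm$ disjoint conflicting pairs.

For cells $a,a'$, let $Q(a,a')=\Pr(s_i'\in a'\mid s_i\in a)$. If $\omega$ denotes the posterior distribution of the cell, then $Q(a,a')=4N\,\mathbb E[\omega(a)\omega(a')]$. So $Q$ is stochastic, symmetric and positive semidefinite. For $a\ne a'$,
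$$Q(a,a')\le\tfrac12\big(Q(a,a)+Q(a',a')\big)\le1-Q(a,a'),$$
which gives $Q(a,a')\le1/2$. Two reads in cell $a$ therefore conflict with probability
$$p_a=1-\sum_{a'}Q(a,a')^2\ge1-\max_{a'}Q(a,a')\ge\tfrac12(1-Q(a,a)).$$
Since $s_i'$ is itself a guess of $s_i$, we have $\Pr(s_i'\ne s_i)\ge\bar F/N$. It follows that $\sum_ap_a\ge2\bar F\ge F_0$.

Pair up the reads in each cell in the order of their indices. The number of reads in a cell is binomial with mean $m/(4N)\to\infty$. So each cell has at least $m/(10N)$ pairs with probability $1-o(1)$. By Markov's inequality, w.h.p. such cells carry at least half of $\sum_ap_a$.

Given the cells of all the $s_i$, the chosen pairs conflict independently. Their expected number of conflicts is then at least $mF_0/(20N)\to\infty$. Hence w.h.p. there are at least $mF_0/(40N)$ disjoint conflicts. By (15) this exceeds $2Dm$, so $p\to0$. This proves Theorem 1(b). ∎

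### C. Proof of Lemma 2

Consider the $O(N)$ arcs of length $1-3\theta_0$ that start at multiples of $\theta_0$ in $[0,N)$. Every arc of length $1-2\theta_0$ contains one of them. Let $k'=(2k+1)\lceil1/\varepsilon\rceil$. The probability that the reads starting in a given one of these arcs use at most $k'$ seeds is at most
$$S^{k'}\Big(1-\frac{(1-3\theta_0-1/n)(1-k'/S)}N\Big)^m=N^{-c(1-3\theta_0)+o(1)}=o(1/N).$$
So w.h.p. each of these arcs contains the starts of $2k+1$ reads that have distinct seeds and lie within $\varepsilon$ of one another. By a Chernoff bound, w.h.p. every read also overlaps at most $L^2$ reads. Fix a genome, positions, reads and seeds for which these two events and (7) hold. Only the codebooks remain random.

**Part (ii).** Take one such group of $2k+1$ reads. Let $s$ be the position of one of them, and let $v\in\mathcal V$ be within $\varepsilon$ of $w_s/\|w_s\|$. For a read $i$ in the group, the point $h\in\mathcal H$ nearest to $s-s_i$ is small. By (8), $\langle e_i,R_hv\rangle\ge\rho-O(\varepsilon)$.

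By (9), read $i$ fails to vote for $v$ with probability at most $N^{-\zeta^2/2}$. At least $k$ reads of the group fail with probability at most $2^{2k+1}N^{-k\zeta^2/2}$, which is $o(1/N)$ for large $k$. Otherwise $v$ is accepted whichever seed is omitted. A union bound over the arcs proves (ii).

**Part (i).** Suppose that $\langle w_{s_i},R_hv\rangle>1-3\zeta$ for some $i$ and some small $h$. Then $v$ is within $O(\sqrt\zeta)$ of $R_{-h}w_{s_i}$. By (8), this vector is within $O(\sqrt\varepsilon)$ of $w_s$, where $s\in\mathcal P$ is nearest to $s_i+h$. Call every other $v\in\mathcal V$ *false*. It suffices to show that w.h.p. no false vector receives votes with $k$ distinct seeds.

Fix a false $v$, and put $a=\rho\zeta/2$ and $k_0=18/a^2$. For small $\zeta$ we have $4\varepsilon\le a^2/2$. Suppose that $q$ vectors of norm at most 3 have pairwise inner products at most $4\varepsilon$, and that each has inner product at least $a$ with $v$. Computing the norm of their sum gives $q^2a^2\le9q+q^2a^2/2$, and so
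$$q\le k_0. \tag{16}$$

Let $\tilde y_i=y_i-\rho w_{s_i}$. For $i\ne j$, the four main terms given by (8) cancel, so $|\langle\tilde y_i,R_h\tilde y_j\rangle|\le4\varepsilon$ for all $h$. Call read $i$ *exceptional* if $\langle\tilde y_i,R_hv\rangle\ge a$ for some small $h$. By (16), applied to the corresponding vectors $R_{-h}\tilde y_i$, at most $k_0$ reads are exceptional.

Call read $i$ *near* if $\langle y_i,R_hv\rangle\ge a$ for some small $h$. By (8) and (16), a family of pairwise non-overlapping near reads has at most $k_0$ members. Considering a maximal such family shows that there are at most $k_0L^2$ near reads.

We now bound the probability that a non-exceptional read votes for $v$, using (9) and a union bound over the at most $d^2$ small shifts.

- Suppose the read is near. Since $v$ is false, $\langle y_i,R_hv\rangle\le\rho(1-3\zeta)+a$, and so $\langle e_i,R_hv\rangle\le\rho(1-2\zeta)$. When $0\le A_i\le(1+\zeta/2)\sqrt\beta$, a vote requires $\langle u_i^\perp,R_hv\rangle\ge\zeta\alpha/2$. The probability of a vote is at most $N^{-\zeta^2/5}$.

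- Suppose the read is not near. Then $\langle e_i,R_hv\rangle\le\zeta$. When $0\le A_i\le\sqrt{\beta+2}$, a vote requires $\langle u_i^\perp,R_hv\rangle\ge\alpha-O(\zeta)$. Since $\alpha>1$, the probability of a vote is at most $N^{-1-\zeta}$ for small $\zeta$.

These probabilities sum to at most $N^{-\zeta^2/6}$ over all non-exceptional reads. Reads with distinct seeds vote independently. The probability that some $q$ non-exceptional reads with distinct seeds all vote for $v$ is therefore at most $N^{-q\zeta^2/6}$.

Choose a constant $q$ with $|\mathcal V|\,N^{-q\zeta^2/6}\to0$, and take $k\ge k_0+q$. A union bound over $\mathcal V$ proves (i). ∎

### D. Proof of Lemma 3

We have $P_J^2\preceq P_J$ and $R_h^{\mathsf T}P_JR_h=P_{J-h}$. So (7) implies, for $s,s+g\in\mathcal P$,
$$\|P_J(w_s-R_hw_{s+g})\|^2\le2|J|-2|J\cap O_g|\,\kappa(h-g)+4\varepsilon. \tag{17}$$

Suppose that $(v,v',h)$ satisfies (4), and that $v$ and $v'$ are within $O(\sqrt\zeta)$ of $w_p$ and $w_{p+g}$, where $p,p+g\in\mathcal P$. Lemma 2(i) guarantees that such positions exist. By (7),
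$$|[h,1]\cap O_g|\,\kappa(h-g)\ge1-h-2\zeta^{1/3}.$$
Since $1-h\ge\theta_0$, this gives $\kappa(h-g)\ge1-O(\zeta^{1/3})$ and $|[h,1]\cap O_g|\ge\theta_0/2$. By (6), the first inequality puts $g-h$ within $2/d$ of an integer. The second forces that integer to be zero.

Let $s\in\mathcal P$ be any position with $s=p+a+O(d^{-2})$. Apply (17) twice:

- to $w_s$ and $w_p$, with $J=[0,1-a]$ and shift $-a$;
- to $w_s$ and $w_{p+g}$, with $J=[1-a,1]$ and shift $h-a$.

In both cases the common part of the two windows covers all but $o(1)$ of $J$, and the value of $\kappa$ is $1-O(\zeta^{1/3})$. Since $P_{[0,1-a]}+P_{[1-a,1]}=\mathrm{Id}$, the splice (5) is within $O(\zeta^{1/6})$ of $w_s$. For small $\zeta$, this distance is at most $\xi/3$. Members of $\mathcal D_\sigma$ are at least $\xi$ apart, so distinct members receive distinct positions.

Conversely, fix a read $i$. By Lemma 2(ii), there are positions $p\le s_i\le p+g$, with $g\le1-2\theta_0$, whose window profiles are within $O(\varepsilon)$ of accepted vectors $v$ and $v'$. Round $g$ and $s_i-p$ down to points $h$ and $a$ of $\mathcal H$. By (7), the triple $(v,v',h)$ satisfies (4). The preceding argument, with $s=s_i$, shows that its splice is within $\xi/3$ of $w_{s_i}$. By maximality, some member of $\mathcal D_\sigma$ is within $2\xi$ of $w_{s_i}$. ∎

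### E. Proof of Theorem 2

Achievability was proved in Section VI. For $\gamma=0$, the converse in Appendix B uses the channel only through (11). It therefore suffices to show that, for each fixed $\varepsilon>0$,
$$I(X;M)\le(\eta+\varepsilon+o(1))B+O(\varepsilon^{-2}). \tag{18}$$
Here $X$ denotes one uniform window, $Y$ its read, and $M$ the sketch.

Let $U$ be the string of surviving symbols after the flips, and let $r=|U|$ and $\ell=|Y|$. These lengths are independent of $X$, so $I(X;M)\le I(X;M\mid r,\ell)$. Condition on them. The channel can then be generated backwards with independent choices:

1. Draw $Y$ uniformly.
2. Restrict $Y$ to a uniform $r$-subset of positions to obtain $U$.
3. Place $U$ on a uniform $r$-subset of $\{1,\dots,n\}$, with blanks elsewhere, to obtain a string $V$.
4. Flip each symbol of $V$ with probability $p_s$, and fill the blanks uniformly, to obtain $X$.

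By Han's inequality [20], the average conditional entropy of an $r$-subset of the symbols of $Y$, given $M$, is at least $(r/\ell)H(Y|M)$. Hence $I(U;M)\le(r/\ell)B$, with $0/0$ read as 0.

Let $f(a)=1-h_2((1+a)/2)$, where $h_2$ is the binary entropy function. Its power series has only positive even powers, with nonnegative coefficients. So $f(qa)\le q^2f(a)$ for $0\le q\le1$.

Given $(M,V_{<t})$, position $t$ is nonblank with probability $q_t$, the fraction of nonblank positions among $t,\dots,n$. This event is conditionally independent of the next unused symbol of $U$. Let $a_t$ be the conditional mean of that symbol, or 0 if no symbol remains. The conditional mean of $X_t$ is then $(1-2p_s)q_ta_t$. Since $X_{<t}$ is obtained from $V_{<t}$ using independent noise,
$$I(X;M)\le\sum_tI(X_t;M,V_{<t})\le(1-2p_s)^2\sum_t\mathbb E[q_t^2f(a_t)].$$
The chain rule for $U$ gives $\sum_t\mathbb E[q_tf(a_t)]=I(U;M)$.

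Now average over $r$ and $\ell$. By Hoeffding's inequality,
$$\Pr(q_t>1-p_d+\varepsilon)\le e^{-2\varepsilon^2(n-t+1)},$$
and these probabilities sum to $O(\varepsilon^{-2})$. Since $f\le1$,
$$I(X;M)\le(1-2p_s)^2(1-p_d+\varepsilon)\,\mathbb E[r/\ell]\,B+O(\varepsilon^{-2}).$$
Finally, $\mathbb E[r/\ell]\to1-p_i$, which proves (18). ∎
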